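\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\EG}{{\rm EG}}
\newcommand{\Ctr}{C_{\rm tr}}
\newcommand{\Nn}{\mathcal N_n^k}
\newcommand{\Ph}{\mathcal P_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Trace Constant of Locally Conservative Operator Networks:\\ Sharp Worst-Case Growth and Flux Errors on Convex Polygons}
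\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of locally conservative deterministic operator networks, and of the enriched linearized neural network method behind them, involves a trace constant of the $\mathrm{ReLU}^k$ trunk space. Computations suggested that this constant is bounded independently of the width $n$. We disprove this and determine its worst-case exponent. Consider a convex polygon, a fixed auxiliary mesh, $k\ge2$, and a least-squares parameter of order $n^{-1}$. Let $\alpha$ be the smallest angle of a corner at which an interior or Dirichlet edge ends. Over quasi-uniform parameter sets, the worst-case constant is $n^{\beta+o(1)}$ with $\beta=\frac{k-1}2(1-\frac\alpha\pi)$. The constant also grows algebraically for Fibonacci parameters centered in the domain. If a Dirichlet edge ends at that corner, the worst-case $L^2$ error of the conservative edge flux for $H^2$ pressures is $n^{\beta/2-1/4+o(1)}$. On a square with a Dirichlet side, the flux can therefore diverge for $k\ge4$ while the energy error converges at the optimal rate. All results concern the full network space in exact arithmetic.
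\end{abstract}

\section{Introduction}\label{sec:intro}

Linearized $\mathrm{ReLU}^k$ networks with quasi-uniform hidden parameters approximate Sobolev functions at optimal rates~\cite{LMX}. Kim, Jo, and Lee~\cite{KJL} added piecewise constants to these spaces and obtained the enriched linearized neural network (ENN) method, whose Darcy flux balances mass on every element. Lee and Lee~\cite{LL} use the ENN space as the trunk of a deterministic operator network (DetONet), so that every prediction has the same property. In both works, a trace constant $\Ctr$ takes the place of the finite element inverse inequality. It compares the gradient of a network on the mesh edges with its energy and its PDE residual. It enters the flux estimate of~\cite{KJL} and the coefficient-perturbation estimate of~\cite{LL}.

The constant is finite for each width $n$~\cite[Lemma~3.4]{KJL}, and both papers leave its uniform boundedness open. With Fibonacci parameters on the unit square, the computed values fall from $2.63$ to $2.02$ as $n$ rises from $64$ to $1024$~\cite[Section~5.3]{LL}. The closest inverse estimates that we know are the Bernstein inequalities of Liu, Mao, and Xu~\cite{LMX2}. They concern neurons that cross a fixed interior region and are multiplied by an interior cutoff, so they do not reach the boundary. Energy estimates can avoid $\Ctr$ through Green's identity~\cite{KJL,KL}, but that device gives no $L^2$ bound on the edge flux.

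We show that $\Ctr$ can grow algebraically, and we find the exact worst-case exponent. We work on a convex polygon with a fixed mesh, $k\ge2$, and the standard least-squares parameter $\tau\simeq n^{-1}$. Let $\alpha$ be the smallest angle of a corner at which an interior or Dirichlet edge ends, and set
\begin{equation}\label{eq:beta}
\beta:=\frac{k-1}{2}\Big(1-\frac\alpha\pi\Big).
\end{equation}
We obtain three results.
\begin{itemize}
\item \emph{Sharp growth of the trace constant.} For every $\eps>0$, all quasi-uniform sequences of parameter sets satisfy $\Ctr\lesssim n^{\beta+\eps}$, and some satisfy $\Ctr\gtrsim n^{\beta-\eps}$ (Theorem~\ref{thm:main}). For cubic neurons on the square of~\cite{LL}, $\beta=1/2$.
\item \emph{Growth for Fibonacci parameters.} Unboundedness does not need a specially designed set. The standard Fibonacci set, centered in the domain, has $\Ctr\gtrsim n^{\beta/(3+4\beta)-\eps}$ (Theorem~\ref{thm:fib}). The exponent is $1/10$ in the same example.
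\item \emph{Sharp error of the conservative flux.} Suppose that a Dirichlet edge ends at a corner of angle $\alpha$. The largest $L^2$ error of the ENN edge flux, over quasi-uniform parameters and the unit ball of $H^2$, has the exponent $\beta/2-1/4$ (Theorem~\ref{thm:flux}). If $\beta>1/2$, the flux can diverge for a single pressure whose energy error is $O(n^{-1/2})$.
\end{itemize}

Section~\ref{sec:setting} recalls the method, Section~\ref{sec:growth} estimates the trace constant, and Section~\ref{sec:flux} treats the flux.

In what follows, $\sigma_k(y)=y_+^k$ with an integer $k\ge2$, and $\delta=n^{-1/2}$. We write $\|\cdot\|_D$ for the $L^2$ norm on a region or a union of edges $D$, and omit $D=\Omega$. The constants in $\lesssim$, $\gtrsim$, and $\simeq$ may depend on the fixed data and on auxiliary exponents such as $\eps$, but not on $n$ or on the function being estimated. All estimates are asserted for sufficiently large $n$.

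\section{The conservative trunk space}\label{sec:setting}

In this section, we state the standing assumptions and define the trace constant. We then record the energy estimates that hold whatever its size.

\subsection{The ENN method and its trace constant}
Let $\Omega\subset\R^2$ be a convex polygon, and let $\kappa\in W^{1,\infty}(\Omega)$ have a positive lower bound. The Darcy problem is
\begin{equation}\label{eq:darcy}
-\nabla\cdot\kappa\nabla p=f\ \text{ in }\Omega,\qquad p=p_D\ \text{ on }\Gamma_D,\qquad-\kappa\nabla p\cdot\nu=j_N\ \text{ on }\Gamma_N,
\end{equation}
where $\nu$ is the unit normal, $|\Gamma_D|>0$, and $\Gamma_N$ may be empty. As in~\cite{LL}, we fix a polygonal partition $\mathcal T_h$ that resolves $\Gamma_D$ and $\Gamma_N$. Let $\mathcal M^0$ be its space of piecewise constants, and let $\Sigma$ be the union of its closed interior and Dirichlet edges. We assume that $\Sigma$ contains a vertex of $\Omega$. The angle $\alpha\in(0,\pi)$ in~\eqref{eq:beta} is the smallest interior angle of $\Omega$ at such a vertex.

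Given a fixed center $x_c$ and parameters $\theta_1,\dots,\theta_n\in\Sph^2$, let
\[
\Nn:=\spn\{\sigma_k(\theta_j\cdot(x-x_c,1))\}_{j=1}^n,\qquad V_h:=\Nn+\mathcal M^0.
\]
We call $\{\theta_j\cdot(x-x_c,1)=0\}$ the \emph{break line} of the $j$th neuron. A sequence of parameter sets is \emph{quasi-uniform} if the separation is $\gtrsim\delta$ and the covering radius is $\lesssim\delta$.

Derivatives are taken elementwise. The jump $\jump v$ is $v^+\nu^++v^-\nu^-$ on an interior edge and $v\nu$ on a Dirichlet edge. Once $\delta$ is smaller than every edge, the ENN form on $H^2(\Omega)+\mathcal M^0$ reads
\begin{align*}
A_1(v,w):={}&(\kappa\nabla v,\nabla w)-\langle\kappa\nabla v,\jump w\rangle_\Sigma+\langle\jump v,\kappa\nabla w\rangle_\Sigma+\gamma\delta^{-1}\langle\kappa\jump v,\jump w\rangle_\Sigma\\
&+\tau(\nabla\cdot\kappa\nabla v,\nabla\cdot\kappa\nabla w)+\gamma_N\delta\langle\kappa\nabla v\cdot\nu,\kappa\nabla w\cdot\nu\rangle_{\Gamma_N},
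\end{align*}
and $\|v\|_\EG^2:=A_1(v,v)$. We fix $\gamma,\gamma_N>0$ and take $\tau\simeq\delta^2$, which is the choice required on a fixed mesh by~\cite[(3.24)]{KJL}. The method is consistent~\cite[Theorem~3.7]{KJL}. Hence, if~\eqref{eq:darcy} has the solution $p\in H^2(\Omega)$, the ENN solution is the projection $\Ph p\in V_h$ given by
\begin{equation}\label{eq:galerkin}
A_1(\Ph p,w)=A_1(p,w)\qquad\forall\,w\in V_h.
\end{equation}
This is the discrete solution that the conservative DetONet is trained to predict.

The trace constant of~\cite{KJL,LL} is
\begin{equation}\label{eq:Ctr}
\Ctr:=\sup_{v}\frac{\delta\|\kappa^{1/2}\nabla v\|_\Sigma^2}{\|\kappa^{1/2}\nabla v\|^2+\tau\|\nabla\cdot\kappa\nabla v\|^2}
\simeq\sup_{v}\frac{\delta\|\nabla v\|_\Sigma^2}{\|\nabla v\|^2+\tau\|\Delta v\|^2},
\end{equation}
where $v$ ranges over the functions of $\Nn$ that are not constant on $\Omega$. The equivalence holds for all $\tau\lesssim1$ because $\kappa$ is Lipschitz.

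\subsection{Energy stability}
The next inequality is a variant of the Green's identity arguments in~\cite[Theorem~3.9]{KJL} and~\cite[Lemma~3.2]{KL}. Appendix~\ref{app:edge} proves it in the form needed here.

\begin{lemma}[Edge inequality]\label{lem:edge}
For $\mathbf q\in H^1(\Omega)^2$ and $u\in H^1(\Omega)+\mathcal M^0$, we have
\[
|\langle\mathbf q,\jump u\rangle_\Sigma|\lesssim\big(\|\mathbf q\|+\delta\|\nabla\cdot\mathbf q\|+\delta^{1/2}\|\mathbf q\cdot\nu\|_{\Gamma_N}\big)\big(\|\nabla u\|+\delta^{-1/2}\|\jump u\|_\Sigma\big).
\]
\end{lemma}

Taking $\mathbf q=\kappa\nabla v$ and $\mathbf q=\kappa\nabla w$, we obtain, for $v,w\in H^2(\Omega)+\mathcal M^0$ and $p\in H^2(\Omega)$,
\begin{equation}\label{eq:stable}
|A_1(v,w)|\lesssim\|v\|_\EG\|w\|_\EG,\qquad\|\Ph p\|_\EG\lesssim\|p\|_\EG.
\end{equation}
For quasi-uniform parameters, there is $I_np\in\Nn$ with $\|p-I_np\|_{H^j(\Omega)}\lesssim\delta^{2-j}\|p\|_{H^2(\Omega)}$ for $j=0,1,2$; see~\cite{LMX} and~\cite[Proposition~2.3]{KJL}. The multiplicative trace inequality and~\eqref{eq:stable} then give
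\begin{equation}\label{eq:energy}
\delta^{1/2}\|\nabla(p-I_np)\|_\Sigma+\|p-I_np\|_\EG+\|p-\Ph p\|_\EG\lesssim\delta\|p\|_{H^2(\Omega)}.
\end{equation}

\section{Growth of the trace constant}\label{sec:growth}

In this section, we first construct networks that concentrate at a corner and are nearly harmonic. We then prove a matching upper bound, and finally turn to Fibonacci parameters.

\subsection{Lower bound}\label{sec:lower}
Place a vertex of angle $\alpha$ that lies on $\Sigma$ at the origin, and identify $x$ with $z=x_1+ix_2$. After a rotation, $\Omega$ is contained in the sector $Q:=\{0<\arg z<\alpha\}$ and agrees with it near $0$. For an integer $s\ge2$, define
\[
u_s(x):=\re\,(1+z)^{-s},\qquad\omega_\vartheta:=(\cos\vartheta,\sin\vartheta),\qquad\psi_{\vartheta,b}(x):=\sigma_k(b-\omega_\vartheta\cdot x).
\]
The function $u_s\in H^2(Q)$ is harmonic, and $\nabla u_s(0)=(-s,0)$. Suppose that $v\in\Nn$ satisfies
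\begin{equation}\label{eq:close}
\|v(\ell\,\cdot)-u_s\|_{H^2(Q)}\lesssim\eta,\qquad\text{where }\ell,\eta\to0\text{ as }n\to\infty.
\end{equation}
By scaling, $\|\nabla v\|\lesssim1$ and $\|\Delta v\|\lesssim\eta/\ell$. An edge of $\Sigma$ starts at $0$, so the trace theorem gives $\|\nabla v\|_\Sigma^2\gtrsim\ell^{-1}$. Therefore
\begin{equation}\label{eq:rayleigh}
\Ctr\gtrsim\frac{\delta/\ell}{1+\tau\eta^2/\ell^2}.
\end{equation}

We obtain~\eqref{eq:close} from neurons that cut off the corner. If $I\subset(\alpha-\frac\pi2,\frac\pi2)$ is a compact interval, there is $c_I\in(0,1]$ such that
\begin{equation}\label{eq:clip}
\omega_\vartheta\cdot x\ge c_I|x|\qquad\text{for }\vartheta\in I,\ x\in\overline Q.
\end{equation}
Thus $\psi_{\vartheta,b}$ vanishes on $Q$ for $|x|\ge b/c_I$. Such neurons can be shrunk toward the corner without changing their directions, and separated directions suffice for separated parameters. For $\phi$ supported in $I\times[-1,1]$, put $U_\phi:=\iint\phi(\vartheta,b)\psi_{\vartheta,b}\,d\vartheta\,db$. The first lemma bounds the size of a density that reproduces $u_s$ to a given accuracy. Its proof uses Carleman's quenching function~\cite{Aiz}.

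\begin{lemma}[Nearly harmonic ridge integrals]\label{lem:carleman}
Let $0<\lambda<1-\alpha/\pi$ and $J\in\mathbb N$. There is a compact interval $I\subset(\alpha-\frac\pi2,\frac\pi2)$ with the following property for every sufficiently large integer $s$. For all small $t>0$ and $R:=t^{-1/s}$, some real $\phi\in C^\infty(\R^2)$ supported in $I\times[-1,1]$ satisfies
\[
\|U_\phi(\cdot/R)-u_s\|_{H^2(Q)}\lesssim t^\lambda,\qquad R\,\|\phi\|_{C^J}\lesssim t^{\lambda-1},
\]
with constants independent of $t$.
\end{lemma}

\begin{proof}
Choose $a>0$ with $\lambda':=1-(\alpha+2a)/\pi>\lambda$. The linear forms
\[
L_1(x):=\im(e^{ia}z),\qquad L_2(x):=-\im(e^{-i(\alpha+a)}z)
\]
are positive on $Q':=\{-a<\arg z<\alpha+a\}$. For $\zeta:=e^{i\pi\lambda'}$, the coefficient of $\bar z$ in $L_1-\zeta L_2$ vanishes, so $L_1-\zeta L_2=c_0z$ with $c_0\ne0$. Set $\mu:=\pi^{-1}\log(1/t)$, so that $\zeta^{-i\mu}=t^{-\lambda'}$. For $w>0$, integration along a keyhole contour gives
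\[
\int_0^\infty\frac{y^{-i\mu}\,dy}{(y+w)(y+\zeta)}=\frac{i\pi}{\sinh\pi\mu}\,\frac{w^{-i\mu}-\zeta^{-i\mu}}{w-\zeta}.
\]
With $w=L_1/L_2$, this becomes
\begin{equation}\label{eq:carleman}
\frac{1-t^{\lambda'}(L_1/L_2)^{-i\mu}}{z}=\frac{ic_0t^{\lambda'}\sinh\pi\mu}{\pi}\int_0^\infty\frac{y^{-i\mu}\,dy}{(y+\zeta)(L_1+yL_2)}\qquad\text{on }Q'.
\end{equation}
The form $L_1+yL_2$ is $\omega_\vartheta\cdot x$ times a number comparable to $1+y$, with $\alpha-\frac\pi2+a\le\vartheta\le\frac\pi2-a$. Since $\sinh\pi\mu\le1/t$, the right side of~\eqref{eq:carleman} is the integral of $(\omega_\vartheta\cdot x)^{-1}$ against a measure in $\vartheta$ of total variation $O(t^{\lambda'-1})$.

Differentiate~\eqref{eq:carleman} $s-1$ times in $x_1$. Then replace $z$ by $e^{i\xi}z$, multiply by $e^{is\xi}$, and average over $|\xi|<a/2$ against a fixed smooth probability density. This preserves $z^{-s}$ and mollifies the measure. With $I:=[\alpha-\frac\pi2+\frac a2,\frac\pi2-\frac a2]$, we obtain a smooth $g$ supported in $I$ such that, on $\overline Q\setminus\{0\}$ and for $j\le2$,
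\[
z^{-s}=\int_I\frac{g(\vartheta)\,d\vartheta}{(\omega_\vartheta\cdot x)^s}+E(x),\qquad\|g\|_{C^J}\lesssim t^{\lambda'-1},\qquad|\nabla^jE(x)|\lesssim\frac{\mu^{s+1}t^{\lambda'}}{|x|^{s+j}}.
\]
We apply this at $z+1$ for $z\in Q$. The translate of $E$ has $H^2(Q)$ norm $O(\mu^{s+1}t^{\lambda'})=O(t^\lambda)$. By the beta integral,
\[
(\omega_\vartheta\cdot x+\cos\vartheta)^{-s}=c_{s,k}\int_0^\infty\psi_{\vartheta,b}(x)\,(b+\cos\vartheta)^{-s-k-1}\,db,\qquad x\in Q,
\]
and $\cos\vartheta\ge c_I$ by~\eqref{eq:clip}.

Take smooth cutoffs with $\chi_0=1$ on $[0,\infty)$, $\chi_0=0$ on $(-\infty,-c_I/2]$, $\chi_1=1$ on $(-\infty,1/2]$, and $\chi_1=0$ on $[1,\infty)$. Define
\[
\phi(\vartheta,b):=c_{s,k}R^{k+1}\re g(\vartheta)\,\chi_0(Rb)\chi_1(b)\,(Rb+\cos\vartheta)^{-s-k-1}.
\]
Then $R\|\phi\|_{C^J}\lesssim R^{J+k+2}t^{\lambda'-1}$. Negative offsets contribute nothing on $Q$. By~\eqref{eq:clip}, the part of the integral removed by $\chi_1$, with its first two derivatives, is $O(t^{\lambda'-1}(R+|x|)^{-s})$. Its $H^2(Q)$ norm is thus $O(t^{\lambda'-1}R^{1-s})=O(Rt^{\lambda'})$. Both assertions follow once $(J+k+2)/s\le\lambda'-\lambda$.
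\end{proof}

Let $V$ be a finite combination of the $\psi_{\vartheta,b}$ with $(\vartheta,b)\in I\times[-1,1]$. Both $V$ and $U_\phi$ vanish on $Q$ for $|x|\ge1/c_I$. For the density of Lemma~\ref{lem:carleman}, it follows that
\begin{equation}\label{eq:transfer}
\|U_\phi-V\|_{W^{2,\infty}(Q)}\lesssim t\|\phi\|_{C^J}\quad\Longrightarrow\quad\|V(\cdot/R)-u_s\|_{H^2(Q)}\lesssim t^\lambda.
\end{equation}

We discretize directions and offsets in two stages, as in~\cite{Pet}. Few directions and many offsets would be most efficient, but parallel neurons lose their separation when they are shrunk. We therefore shear the grid and use the nodes
\begin{equation}\label{eq:grid}
(\vartheta,b)=\Big(\frac lN+\frac{j}{4NM},\ \frac jM\Big)\in I\times[-1,1],\qquad l,j\in\mathbb Z.
\end{equation}
Their angles $(4Ml+j)/(4NM)$ are distinct multiples of $1/(4NM)$.

\begin{lemma}[Quadrature on the sheared grid]\label{lem:grid}
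Let $J\ge k$, let $\phi$ be smooth and supported in $I\times[-1,1]$, and let $V:=(NM)^{-1}\sum\phi(\vartheta,b)\psi_{\vartheta,b}$, summed over~\eqref{eq:grid}. For all large integers $N$ and $M$,
\[
\|U_\phi-V\|_{W^{2,\infty}(Q)}\lesssim(N^{-J}+M^{1-k})\|\phi\|_{C^J}.
\]
\end{lemma}

\begin{proof}
We use the Euler--Maclaurin bound: if the $m$th derivative of a compactly supported function is a measure of total variation $A$, its Riemann sum with step $1/M$ has error $O(AM^{-m})$.

Fix $x\in Q$ with $|x|\le1/c_I$, off the break lines, and fix a derivative in $x$ of order at most two. Substitute $\vartheta=\xi+b/(4N)$. The differentiated integrand is
\[
G(\xi,b)=\widetilde\phi(\xi,b)\,y(\xi,b)_+^{\,q},\qquad y(\xi,b):=b-\omega_{\xi+b/(4N)}\cdot x,
\]
where $q\ge k-2$, $\|\widetilde\phi\|_{C^J}\lesssim\|\phi\|_{C^J}$, and $y_+^0$ is the Heaviside function. For large $N$, we have $\frac12\le\partial_by\le\frac32$, and the derivatives of $y$ are bounded uniformly in $N$ and $x$. Hence $\partial_b^{k-1}G(\xi,\cdot)$ is a measure of total variation $O(\|\phi\|_{C^J})$. The sum over $j$ therefore approximates $W(\xi):=\int G(\xi,b)\,db$ within $O(M^{1-k}\|\phi\|_{C^J})$. Using $y$ in place of $b$ as the variable of integration shows that $\|W\|_{C^J}\lesssim\|\phi\|_{C^J}$. The sum over $l$ thus adds an error $O(N^{-J}\|\phi\|_{C^J})$.
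\end{proof}

\begin{proposition}[Concentration at any small scale]\label{prop:lower}
For every $\eps>0$, there is an integer $s\ge2$ with the following property. Given any scales $\ell=\ell_n\in(0,n^{-\eps}]$, there are a quasi-uniform sequence of parameter sets and $v\in\Nn$ such that
\[
\|v(\ell\,\cdot)-u_s\|_{H^2(Q)}\lesssim n^{-\beta+\eps},
\]
and $v$ vanishes on $Q$ outside a disc of radius $O(\ell n^\eps)$ about the origin.
\end{proposition}

\begin{proof}
For $J\ge k$, put $a:=1/(2(J+k-1))$ and
\[
N:=\lfloor n^{(k-1)a}\rfloor,\qquad M:=\lfloor n^{Ja}\rfloor,\qquad t:=n^{-(k-1)Ja}.
\]
Then $NM\le\delta^{-1}$ and $N^{-J}+M^{1-k}\lesssim t$. Choose $J$ and $\lambda<1-\alpha/\pi$ so that $t^\lambda\le n^{-\beta+\eps}$, and then choose $s$ in Lemma~\ref{lem:carleman} so that $R\le n^\eps$. By Lemma~\ref{lem:grid} and~\eqref{eq:transfer}, $v:=V(\cdot/(\ell R))$ has the required accuracy and support.

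The parameters of $v$ are the normalizations of $(-\omega_\vartheta,\ell Rb-\omega_\vartheta\cdot x_c)$ over the $O(\delta^{-1})$ nodes~\eqref{eq:grid}. They stay away from the poles since $\ell R\le1$, and their longitudes differ by at least $\delta/4$. Their separation is therefore $\gtrsim\delta$. Add points one at a time, each as far as possible from the earlier ones, until there are $n$. For a small absolute $c$, the sphere cannot be covered by $n$ caps of radius $c\delta$, so the separation remains $\gtrsim\delta$. At least $n/2$ points are added, and their mutual distances are at least the final covering radius. That radius is thus $\lesssim\delta$.
\end{proof}

The quasi-uniformity constants in this construction depend on neither $\eps$ nor $\ell$.

\subsection{Upper bound}\label{sec:upper}
The upper bound uses a single consequence of quasi-uniformity:
\begin{equation}\label{eq:count}
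\text{each disc of radius $\delta$ meets $O(\delta^{-1})$ break lines.}
\end{equation}
Indeed, the parameters of the lines meeting $B(x,\delta)$ lie in the band $|\theta\cdot(x-x_c,1)|\le\delta$, whose $\delta$-neighborhood has area $O(\delta)$.

Up to a constant, $v\in\Nn$ has the form $\sum_ja_j\sigma_k(\omega_j\cdot x+b_j)$ with $|\omega_j|=1$. For $\zeta\in\mathbb C$, define
\[
D_\zeta:=\partial_1+\zeta\partial_2,\qquad w_\zeta(x):=\sum_j\frac{ka_j\sigma_{k-1}(\omega_j\cdot x+b_j)}{\omega_{j1}+\zeta\omega_{j2}}.
\]
The function $w_\zeta$ is rational in $\zeta$, its poles are slopes of break lines, and
\begin{equation}\label{eq:w}
D_\zeta w_\zeta=\Delta v,\qquad w_i=\partial_1v-i\partial_2v.
\end{equation}
We estimate $w_i$ from the values of $w_\zeta$ near the real axis. Slopes that point into $\Omega$ cost no power of $n$, because we can integrate~\eqref{eq:w} along rays. The other slopes cost $n^{(k-1)/2}$, and their harmonic measure at $i$ is at most $1-\alpha/\pi$. This gives~\eqref{eq:beta}. Complex directions in a transport equation are a familiar tool in tomography~\cite{Nov}, and the last step is the two-constants argument~\cite{Ran}.

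We start with the factor $n^{(k-1)/2}$. It comes from the classical saturation argument for splines with free knots~\cite{DL}, and it needs no separation of the lines.

\begin{lemma}[Local estimate]\label{lem:local}
Let $S$ be an open axis-parallel square, and let $\varphi\in C_c^\infty(S)$ annihilate the polynomials of degree less than $k$. Let $w\in H^1(S)$ be complex-valued. Suppose that almost every vertical section of $w$ is piecewise polynomial of degree less than $k$, with at most $m\ge1$ breakpoints. Then, for nonreal $\zeta$ in a fixed bounded set,
\[
\Big|\int_Sw\varphi\Big|\lesssim m^{k-1}|\im\zeta|^{-k-1}\|D_\zeta w\|_S,
\]
with a constant independent of $w$, $m$, and $\zeta$.
\end{lemma}

\begin{proof}
Put $y:=|\im\zeta|$ and $F:=\|D_\zeta w\|_S$. Since $|\xi_1+\zeta\xi_2|\gtrsim y|\xi|$ on $\R^2$, Plancherel's theorem gives $e\in H^1_{\rm loc}(\R^2)$ with $D_\zeta e=1_SD_\zeta w$ and $\|\nabla e\|_{\R^2}\lesssim F/y$. In $S$, the function $g:=w-e$ is holomorphic in the variable $x_2-\zeta x_1$. All its derivatives of order $k$ are therefore bounded multiples of $H:=\partial_2^kg$.

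Choose an open square $S'$ with $\supp\varphi\subset S'\Subset S$, and let $d(x):=\dist(x,\partial S')$. The Poincar\'e inequality for $e$ and Taylor's formula for $g$ give
\[
\Big|\int_Sw\varphi\Big|\lesssim F/y+\max_{\overline{S'}}d^k|H|.
\]
We may assume that the maximum is positive. Let $d_*$ and $H_*$ be the values at a maximizer $x_*$. After multiplying $w$ by a unimodular constant, we have $H_*>0$. On $B(x_*,d_*/2)$ we have $|H|\le2^kH_*$, so Cauchy's estimate gives $|\nabla H|\lesssim H_*/(yd_*)$ on $B(x_*,d_*/4)$. Hence $\re H\ge H_*/2$ on an axis-parallel square $T\subset S'$ of side $\rho\simeq yd_*$.

Divide a vertical section of $T$ into $2m$ equal open intervals. At least $m$ of them contain no breakpoint. On each of these, the $(k-1)$st derivative of $-\re\partial_2e$ is $\re H\ge H_*/2$. Integrating by parts against a scaled bump function shows that the integral of $|\partial_2e|^2$ over the interval is $\gtrsim H_*^2(\rho/m)^{2k-1}$. Summing over the intervals and integrating in $x_1$, we get $H_*\rho^km^{1-k}\lesssim\|\partial_2e\|_T\lesssim F/y$. Thus $d_*^kH_*\lesssim m^{k-1}y^{-k-1}F$.
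\end{proof}

\begin{proposition}[Trace inequality]\label{prop:upper}
Assume~\eqref{eq:count}, and fix $c>0$ and $0<\eps<1$. For all $v\in\Nn$ and $0<r\le\delta^{1+2c}$,
\[
\|\nabla v\|_\Sigma\lesssim r^{-1/2}\|\nabla v\|+n^{\beta+\eps}r^{(1-\eps)/2}\|\Delta v\|,
\]
with a constant independent of $r$.
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} By compactness, it suffices to treat the part $\Sigma_0$ of one closed edge near one of its points $x_0$. The tangent cone of $\Omega$ at $x_0$ contains an open cone $\mathcal C$ of opening $\alpha$. Rotate the coordinates so that $\mathcal C=\{|x_2|<x_1\tan\frac\alpha2\}$, and put $\Lambda:=[-\tan\frac\alpha2,\tan\frac\alpha2]$. Fix an axis-parallel square $S\Subset\mathcal C$ and a smooth cutoff $\chi$ that equals one near $\Sigma_0$ and is supported in a small disc about $x_0$. For large $n$,
\[
y+rS\subset\Omega\cap B(y,\delta)\qquad\text{for all }y\in Y:=(\Sigma_0+\overline{\mathcal C})\cap\supp\chi.
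\]

Let $f:=1_\Omega\Delta v$. Call $\varphi\in C_c^\infty(S)$ \emph{admissible} if it annihilates the polynomials of degree less than $k$, and set
\[
G_\varphi(\zeta,y):=\int w_\zeta(y+ry')\varphi(y')\,dy'.
\]
Only neurons whose break lines meet $y+rS$ contribute. The poles of $G_\varphi(\cdot,y)$ thus lie in the set $Z(y)$ of their slopes. We claim that, for admissible $\varphi$, $y\in Y$, and bounded $\zeta$,
\begin{equation}\label{eq:crude}
|G_\varphi(\zeta,y)|\lesssim\delta^{1-k}d^{-k-1}\|f\|_{y+rS},\qquad d:=\min\{1,\dist(\zeta,Z(y))\}.
\end{equation}
With $|\im\zeta|$ in place of $d$, this is Lemma~\ref{lem:local} after scaling, by~\eqref{eq:count} and~\eqref{eq:w}. To obtain $d$, apply the submean inequality to $\log|G_\varphi|$ on the circle of radius $d/2$ about $\zeta$. The mean of $\log|\im(\cdot)|$ on that circle is at least $\log(d/4)$.

Fix an integer $N\ge(2k+1)(1+2c)/c$. Choose $K\in C_c^\infty(S)$ with integral one and vanishing moments of orders $1,\dots,N+k-1$. For a fixed $\lambda<1$ close to one, the function $\varphi:=\lambda^{-2}K(\cdot/\lambda)-K$ belongs to $C_c^\infty(S)$ and annihilates the polynomials of degree less than $N+k$. Write $G:=G_\varphi$. In Steps 2--4, we prove
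\begin{equation}\label{eq:onescale}
\|G(i,\cdot)\|_{\Sigma_0}\lesssim n^{\beta+\eps}r^{(1-\eps)/2}\|f\|.
\end{equation}
By~\eqref{eq:crude}, we may assume that $f\ne0$.

\emph{Step 2: integration along rays.} Let $x\in\Sigma_0$, and let $\xi\in\Lambda$ differ from the slopes of all break lines. Put $x_t:=x+t(1,\xi)$ and $f_r(y):=\int f(y+ry')\varphi(y')\,dy'$. By~\eqref{eq:w}, $D_\xi G(\xi,\cdot)=f_r$ on $Y$. Hence
\begin{equation}\label{eq:ray}
G(\xi,x)=-T(\xi,x)-\int_0^\infty G(\xi,x_t)\frac{d}{dt}\chi(x_t)\,dt,\qquad T(\xi,x):=\int_0^\infty(\chi f_r)(x_t)\,dt.
\end{equation}
Let $Z_x\supset Z(x)$ be the set of slopes of the $O(\delta^{-1})$ break lines meeting $B(x,\delta)$. Define
\[
\rho:=\delta^{1+c},\qquad E_x:=\{\xi\in\Lambda:\dist(\xi,Z_x)<\rho\}.
\]
We show that
\begin{equation}\label{eq:good}
|G(\xi,x)+T(\xi,x)|\lesssim r\|f\|\qquad\text{for almost every }\xi\in\Lambda\setminus E_x.
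\end{equation}

By its vanishing moments, $\varphi$ is a sum of derivatives of order $N+k$ of functions in $C_c^\infty(S)$, as one sees by integrating in one variable at a time. Substituting $\partial_1=D_\xi-\xi\partial_2$ gives $\varphi=\sum_{l=0}^ND_\xi^{N-l}\partial_2^l\varphi_l$. Here each $\varphi_l$ is a combination, with bounded coefficients, of finitely many fixed admissible functions. For a term $g(\omega\cdot y)/(\omega_1+\zeta\omega_2)$ at $\zeta=\xi$, applying $\partial_2^l$ gives the same result as applying $(-1)^lD_\xi^l\partial_\zeta^l/l!$. Therefore
\[
G(\xi,\cdot)=(-r)^ND_\xi^NW,\qquad W:=\sum_{l=0}^N\frac{(-1)^l}{l!}(\partial_\zeta^lG_{\varphi_l})(\xi,\cdot).
\]
Suppose that $x_t\in\supp\chi$. A line that meets $x_t+rS$ and has slope within $\rho$ of $\xi$ passes within $O(\rho+r)=o(\delta)$ of $x$. Since $\xi\notin E_x$, no break line does so, and $\dist(\xi,Z(x_t))\ge\rho$. Cauchy's estimate and~\eqref{eq:crude} now give $|W(x_t)|\lesssim\delta^{1-k}\rho^{-k-1-N}\|f\|$. Integrating by parts $N$ times in~\eqref{eq:ray}, we find
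\[
|G(\xi,x)+T(\xi,x)|\lesssim(r/\rho)^Nr^{-2k}\|f\|.
\]
Since $r/\rho\le r^{c/(1+2c)}$, the choice of $N$ yields~\eqref{eq:good}.

\emph{Step 3: the ray transform.} Let $H_\pm$ be the half-planes bounded by the line through $\Sigma_0$, and let $\varpi(\xi)\in[0,1]$ be the sine of the angle between that line and $(1,\xi)$. Up to a bounded factor, $T(\xi,x)$ is a line integral of $1_{H_\pm}\chi f_r$. Moreover, $\varpi(\xi)\,d\xi\,dx$ is comparable to the invariant measure on lines.

We use two standard facts. On functions supported in a fixed disc, the planar Radon transform is bounded from $H^{-1/2}$ to $L^2$~\cite[Theorem~II.5.1]{Nat}. Multiplication by $1_{H_\pm}$ is bounded on $H^a(\R^2)$ for $|a|<1/2$~\cite{Str}. They give
\begin{equation}\label{eq:radon}
\int_{\Sigma_0}\int_\Lambda|T|^2\varpi\,d\xi\,dx\lesssim\|f_r\|_{H^{-(1-\eps)/2}(\R^2)}^2\lesssim r^{1-\eps}\|f\|^2.
\end{equation}
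The last inequality follows from Plancherel's theorem, since $\widehat\varphi$ is bounded, Lipschitz, and zero at the origin. Define
\[
X(x):=\|f\|_{x+rS}+r\|f\|+\Big(\int_\Lambda|T(\xi,x)|^2\varpi(\xi)\,d\xi\Big)^{1/2}.
\]
By Fubini's theorem, $\int_{\Sigma_0}\|f\|_{x+rS}^2\,dx\lesssim r\|f\|^2$. Together with~\eqref{eq:radon}, this gives $\|X\|_{\Sigma_0}\lesssim r^{(1-\eps)/2}\|f\|$.

\emph{Step 4: harmonic measure.} For a small $a\in(0,\alpha)$, let $\mathcal D$ be the set of points in the upper half-plane from which $\Lambda$ is seen at an angle greater than $a$. It is bounded by $\Lambda$ and a circular arc. The viewing angle is harmonic, and it equals $\pi$ on $\Lambda$, $a$ on the arc, and $\alpha$ at $i$. The harmonic measure $\mathfrak m$ of $\mathcal D$ at $i$ therefore gives the arc the mass $(\pi-\alpha)/(\pi-a)$. Since $\mathcal D$ is convex, comparison with supporting half-planes shows that $\mathfrak m$ has a bounded density.

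Fix $x$ with $X(x)<\infty$, and let $L(\zeta):=\log(|G(\zeta,x)|/X(x))$. Then $L(i)\le\int L\,d\mathfrak m$. The real poles cause no difficulty: apply this inequality to upward translates of $L$ and use Fatou's lemma with the integrable majorant supplied by~\eqref{eq:crude}. We split $\partial\mathcal D$ into three parts.
\begin{itemize}
\item On $\Lambda\setminus E_x$, estimate~\eqref{eq:good} gives $L\le C+|T|^2\varpi/X^2+\log(1/\varpi)$. This part contributes at most a constant.
\item On $E_x$, estimate~\eqref{eq:crude} gives $L\lesssim\log n+\log(1/\dist(\cdot,Z_x))$. This part contributes at most $O(\delta^{-1}\rho\log n)=O(1)$.
\item On the arc, \eqref{eq:crude} gives $L\le C+\frac{k-1}2\log n+(k+1)\log^+(1/\im\zeta)$, and the last term is integrable.
\end{itemize}
Consequently,
\[
L(i)\le C+\frac{k-1}{2}\,\frac{\pi-\alpha}{\pi-a}\,\log n\le C+(\beta+\eps)\log n
\]
if $a$ is small enough. This proves~\eqref{eq:onescale}.

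\emph{Step 5: summation over scales.} Let $B_r(x):=\int w_i(x+ry)K(y)\,dy$. Since $|w_i|=|\nabla v|$, the Cauchy--Schwarz inequality and Fubini's theorem give $\|B_r\|_{\Sigma_0}\lesssim r^{-1/2}\|\nabla v\|$. Since $w_i$ is continuous,
\[
w_i=B_r+\sum_{j\ge0}\big(B_{\lambda^{j+1}r}-B_{\lambda^jr}\big).
\]
The $j$th term is $G(i,\cdot)$ at the scale $\lambda^jr$. Summing~\eqref{eq:onescale} over these scales proves the proposition.
\end{proof}

The two propositions determine the worst-case exponent.

\begin{theorem}[Sharp growth of the trace constant]\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, the following hold for every $\eps>0$.
\begin{itemize}
\item[\rm(a)] Every quasi-uniform sequence of parameter sets satisfies $\Ctr\lesssim n^{\beta+\eps}$.
\item[\rm(b)] Some quasi-uniform sequence satisfies $\Ctr\gtrsim n^{\beta-\eps}$.
\end{itemize}
\end{theorem}

\begin{proof}
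Proposition~\ref{prop:upper} with $c=\beta$ and $r=\delta n^{-\beta}$ gives
\[
\delta\|\nabla v\|_\Sigma^2\lesssim n^\beta\|\nabla v\|^2+n^{\beta+2\eps}r^{-\eps}\delta^2\|\Delta v\|^2.
\]
Since $r$ is a fixed power of $n$ and $\eps$ is arbitrary, (a) follows from~\eqref{eq:Ctr}. For (b), we may assume that $\eps<\min\{\beta,1/2\}$. Apply Proposition~\ref{prop:lower} and~\eqref{eq:rayleigh} with $\eta=n^{-\beta+\eps}$ and $\ell=\delta\eta$.
\end{proof}

\begin{remark}[Other least-squares parameters]
Suppose instead that $\tau\simeq n^{-q}$ with $q>\max\{0,1-2\beta\}$. The same proof, with $r=\tau^{1/2}n^{-\beta}$ and $\ell=\tau^{1/2}\eta$, gives the exact exponent $\beta+(q-1)/2$. In particular, if $\beta\ge1/2$, no algebraically decaying $\tau$ keeps $\Ctr$ bounded for all quasi-uniform sequences.
\end{remark}

\subsection{Fibonacci parameters}
The experiments in~\cite{LL} use a Fibonacci set. In its standard form, this set consists of the points of $\Sph^2$ with
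\begin{equation}\label{eq:fib}
\text{longitude }2\pi j\,\frac{\sqrt5-1}{2}\quad\text{and third coordinate }1-\frac{2j+1}{n},\qquad0\le j<n.
\end{equation}

\begin{theorem}[Growth for Fibonacci parameters]\label{thm:fib}
Under the assumptions of Section~\ref{sec:setting}, let $x_c\in\Omega$ and use the parameters~\eqref{eq:fib}. Then $\Ctr\gtrsim n^{\beta/(3+4\beta)-\eps}$ for every $\eps>0$.
\end{theorem}

We prove this in Appendix~\ref{app:fib}. In longitude and height, the Fibonacci points form a lattice, whereas the lines that cut off a corner lie near a strictly convex curve. The curvature forces many break lines to pass much closer than $\delta$ to the corner, and Lemma~\ref{lem:carleman} can be applied to them.

There is no conflict with the values reported in~\cite{LL}. The theorem is asymptotic, and $n^{1/10}$ is only $2$ at the largest tested width. Those computations also truncate the Gram matrix, which leaves a space of dimension $270$ for $n=1024$.

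\section{The conservative flux}\label{sec:flux}

So far, we have studied the network space alone. In this section, we show that the growth of $\Ctr$ is visible in the discrete Darcy solution.

Testing~\eqref{eq:galerkin} with the indicator function of an element $K$ gives $\int_{\partial K}\mathbf U\cdot\nu=\int_Kf$, where $\mathbf U\cdot\nu=j_N$ on $\Gamma_N$ and
\[
\mathbf U\cdot\nu:=\big(-\kappa\nabla\Ph p+\gamma\delta^{-1}\kappa\jump{\Ph p-p}\big)\cdot\nu\qquad\text{on }\Sigma.
\]
Here $\jump p$ involves only the Dirichlet data. With $\Phi(w):=(-\kappa\nabla w+\gamma\delta^{-1}\kappa\jump w)\cdot\nu$, the error of this conservative flux is
\[
\mathcal F_n(p):=\|(-\kappa\nabla p-\mathbf U)\cdot\nu\|_\Sigma=\|\Phi(p-\Ph p)\|_\Sigma.
\]
The definition of $\Ctr$ gives
\begin{equation}\label{eq:fluxstab}
\|\Phi(w)\|_\Sigma\lesssim\delta^{-1/2}(1+\Ctr)^{1/2}\|w\|_\EG\qquad\forall\,w\in V_h.
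\end{equation}
By~\eqref{eq:energy}, the space contains a function whose flux error is $O(n^{-1/4})\|p\|_{H^2(\Omega)}$. The ENN solution can fall short of this rate by the factor $n^{\beta/2-\eps}$.

\begin{theorem}[Sharp error of the conservative flux]\label{thm:flux}
In addition to the assumptions of Section~\ref{sec:setting}, suppose that a Dirichlet edge ends at a vertex of angle $\alpha$. Let $\eps>0$.
\begin{itemize}
\item[\rm(a)] For every quasi-uniform sequence and all $p\in H^2(\Omega)$,
\[
\mathcal F_n(p)\lesssim n^{\beta/2-1/4+\eps}\|p\|_{H^2(\Omega)}.
\]
\item[\rm(b)] For some quasi-uniform sequence, there are nonzero $p_n\in H^2(\Omega)$ with
\[
\mathcal F_n(p_n)\gtrsim n^{\beta/2-1/4-\eps}\|p_n\|_{H^2(\Omega)}.
\]
\end{itemize}
If~\eqref{eq:darcy} with $p_D=0$ and $j_N=0$ satisfies $\|p\|_{H^2(\Omega)}\lesssim\|f\|$ for all $f\in L^2(\Omega)$, then the $p_n$ can be chosen with these boundary data.
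\end{theorem}

\begin{proof}
For (a), write $p-\Ph p=(p-I_np)+(I_np-\Ph p)$. By~\eqref{eq:energy} and~\eqref{eq:fluxstab}, we have $\mathcal F_n(p)\lesssim\delta^{1/2}(1+\Ctr)^{1/2}\|p\|_{H^2(\Omega)}$. Now apply Theorem~\ref{thm:main}(a).

Part (b) needs both the construction and the upper bound. Assume that $\eps\le\min\{\beta/3,1/2\}$. Use the coordinates of Section~\ref{sec:lower}, reflected if necessary so that the side $\arg z=\alpha$ is Dirichlet near $0$. Take the parameters and the network $v$ of Proposition~\ref{prop:lower} with
\[
\ell:=\delta n^{-\beta-\eps},\qquad\eta:=n^{-\beta+\eps}.
\]
The normal derivative of $u_s$ vanishes on the positive real axis. On the other side, it equals $s\sin\alpha\ne0$ at the origin. Hence $\|\nabla v\cdot\nu\|_\Sigma\gtrsim\ell^{-1/2}$ by~\eqref{eq:close}.

We will choose $p\in H^2(\Omega)$ such that
\begin{equation}\label{eq:choice}
\|p\|_{H^2(\Omega)}\lesssim\eta/\ell,\qquad\|u\|_\EG\lesssim1\quad\text{for }u:=v-p.
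\end{equation}
Then $\|\nabla p\|\lesssim1$, and the multiplicative trace inequality gives $\|\nabla p\|_\Sigma^2\lesssim\eta/\ell=o(\ell^{-1})$. The jump term of $\Phi(u)$ has norm $O(\delta^{-1/2})=o(\ell^{-1/2})$. It follows that $\|\Phi(u)\|_\Sigma\gtrsim\ell^{-1/2}$. On the other hand, \eqref{eq:stable}, \eqref{eq:fluxstab}, and Theorem~\ref{thm:main}(a) with $\eps/2$ give
\[
\|\Phi(\Ph u)\|_\Sigma^2\lesssim\delta^{-1}n^{\beta+\eps/2}=o(\ell^{-1}).
\]
Since $\Ph v=v$, we have $p-\Ph p=\Ph u-u$, so $\mathcal F_n(p)\gtrsim\ell^{-1/2}$. In particular, $p\ne0$ and
\[
\frac{\mathcal F_n(p)}{\|p\|_{H^2(\Omega)}}\gtrsim\frac{\ell^{1/2}}{\eta}=n^{\beta/2-1/4-3\eps/2}.
\]
Renaming $\eps$ gives (b).

It remains to arrange~\eqref{eq:choice}. In general, take $u:=u_s(\cdot/\ell)$ and $p:=v-u$. The bound on $p$ follows from~\eqref{eq:close}. We have $\|\nabla u\|\lesssim1$, $\nabla\cdot\kappa\nabla u=\nabla\kappa\cdot\nabla u$, and $\delta^{-1}\|u\|_{\Gamma_D}^2\lesssim\ell/\delta$. On $\Gamma_N$, the normal derivative of $u$ vanishes near $0$ and is $O(\ell^s)$ elsewhere. Thus $\|u\|_\EG\lesssim1$.

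Under the regularity assumption, let $p$ instead solve~\eqref{eq:darcy} with zero boundary data and $f:=-\nabla\cdot\kappa\nabla v$. Then $\|p\|_{H^2(\Omega)}\lesssim\|f\|\lesssim\eta/\ell=n^{1/2+2\eps}$. The source is supported in a disc of radius $O(n^{-1/2-\beta})$. For $q>1$ close to one, the Sobolev and H\"older inequalities give
\[
\|\nabla p\|\lesssim\|f\|_{L^q(\Omega)}\lesssim n^{-(1/2+\beta)(2/q-1)}\,n^{1/2+2\eps}\lesssim1.
\]
Moreover, $\nabla\cdot\kappa\nabla u=0$, and $u$ has the boundary data of $v$. By~\eqref{eq:close}, these satisfy $\delta^{-1}\|v\|_{\Gamma_D}^2\lesssim\ell/\delta$ and $\delta\|\nabla v\cdot\nu\|_{\Gamma_N}^2\lesssim\delta\eta^2/\ell=n^{3\eps-\beta}\le1$. Hence~\eqref{eq:choice} holds again.
\end{proof}

\begin{corollary}[A single pressure]\label{cor:single}
Under the assumptions of Theorem~\ref{thm:flux}, let $a<\beta/2-1/4$. There are a quasi-uniform sequence and a fixed $p\in H^2(\Omega)$ such that
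\[
\|p-\Ph p\|_\EG=O(n^{-1/2}),\qquad\limsup_{n\to\infty}n^{-a}\mathcal F_n(p)=\infty.
\]
Under the regularity assumption of that theorem, $p$ can be chosen with zero boundary data.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:flux}(b) with $\eps<\beta/2-1/4-a$, the bounded linear maps $p\mapsto n^{-a}\Phi(p-\Ph p)$ have unbounded norms. Apply the uniform boundedness principle on $H^2(\Omega)$, or on its closed subspace with zero boundary data. The energy estimate is~\eqref{eq:energy}.
\end{proof}

The regularity assumption holds for pure Dirichlet conditions~\cite[Theorem~3.2.1.2]{Gri}. By reflection across the Neumann sides, it also holds for the unit square of~\cite{LL}, which has two opposite Dirichlet sides. On that square, $\beta/2-1/4=(k-3)/8$. The worst-case flux error for $L^2$ sources is therefore $n^{-1/8+o(1)}$ for $k=2$. No algebraic rate holds for all quasi-uniform sequences when $k=3$, and the flux can diverge when $k\ge4$. On any triangle with Dirichlet conditions, it can diverge already for $k=3$.

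\begin{remark}[Consequences for the DetONet estimates]
The residual certificate of~\cite[Proposition~4.3]{LL} is equivalent to the energy error uniformly in $n$, by~\eqref{eq:stable}. Under the hypothesis of Theorem~\ref{thm:flux}, however, it does not control the scaled edge flux uniformly. Orient the sector as above and take $v$ from the proof of Theorem~\ref{thm:main}(b), so that $\|v\|_\EG\lesssim1$. The conservation layer turns an error $v$ in the neural part into $e=v+v_0$, where $v_0\in\mathcal M^0$ and $A_1(e,v_0)=0$. Then $\|e\|_\EG\lesssim1$, whereas $\delta\|\Phi(e)\|_\Sigma^2\gtrsim n^{\beta-\eps}$.

The explicit constant in the perturbation estimate~\cite[Lemma~4.7]{LL} contains $\Ctr^{1/2}$, so it is not uniform in $n$ either. That dependence can be removed. In the proof of that estimate, $\Ctr$ is used only for two edge terms, with the fields $(\kappa-\kappa')\nabla P'$ and $(\kappa-\kappa')\nabla w$ in the notation of~\cite[Appendix~C]{LL}. If $p_D$ has an extension in $H^1(\Omega)$, Lemma~\ref{lem:edge} bounds both terms uniformly, at the price of adding $\|\nabla p_D\|$ to the norm of $P'$.
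\end{remark}

\section{Conclusion}\label{sec:conclusion}

On a convex polygon with a fixed mesh, quasi-uniformity does not bound the trace constant of the conservative DetONet. Its worst-case exponent is $\beta=\frac{k-1}2(1-\frac\alpha\pi)$, and it is unbounded for Fibonacci parameters centered in the domain. The energy estimates survive. At a Dirichlet corner of angle $\alpha$, the $L^2$ edge flux loses the full factor $n^{\beta/2}$ in the worst case, up to $n^\eps$.

The results are planar and concern the untruncated space. The Fibonacci exponent is only a lower bound, and the loss in the ENN flux is proved for constructed parameter sets and $H^2$ pressures. We have not shown that every quasi-uniform sequence has an unbounded trace constant. Whether a set designed for the polygon keeps it bounded is not decided here.

\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

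\begin{proof}
Choose a maximal $\delta/2$-separated set $\{x_j\}\subset\overline\Omega$ and a smooth partition of unity on $\overline\Omega$ with $\supp\chi_j\subset B(x_j,\delta)$ and $|\nabla\chi_j|\lesssim\delta^{-1}$. The convex sets $U_j:=\Omega\cap B(x_j,2\delta)$ have bounded overlap. After scaling, they are uniformly bi-Lipschitz images of a disc. Let $\bar u_j$ be the mean of $u$ on $U_j$, and put
\[
E_j:=\|\nabla u\|_{U_j}+\delta^{-1/2}\|\jump u\|_{\Sigma\cap\overline U_j}.
\]
The total variation of $u$ in $U_j$ is $O(\delta E_j)$. The Sobolev--Poincar\'e and trace inequalities for functions of bounded variation~\cite[Chapter~3]{AFP}, which are scale invariant in the plane, give
\[
\|u-\bar u_j\|_{U_j}+\|u-\bar u_j\|_{L^1(\partial U_j)}\lesssim\delta E_j.
\]
If $B(x_j,\delta)$ meets $\Gamma_D$, then $|\Gamma_D\cap\partial U_j|\simeq\delta$, and averaging over this set gives $|\bar u_j|\lesssim E_j$. Set $c_j:=0$ in that case and $c_j:=\bar u_j$ otherwise. In both cases, $\|u-c_j\|_{U_j}\lesssim\delta E_j$.

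The function $\sum_jc_j\chi_j$ is smooth and vanishes on $\Gamma_D$. Thus $w:=\sum_j\chi_j(u-c_j)$ satisfies $\jump w=\jump u$ on $\Sigma$. Summing over $j$ and using the multiplicative trace inequality on the elements, we obtain
\[
\|\nabla w\|+\delta^{-1}\|w\|+\delta^{-1/2}\|w\|_{\Gamma_N}\lesssim\|\nabla u\|+\delta^{-1/2}\|\jump u\|_\Sigma.
\]
The lemma now follows from Green's identity
\[
\langle\mathbf q,\jump w\rangle_\Sigma=(\mathbf q,\nabla w)+(\nabla\cdot\mathbf q,w)-\langle\mathbf q\cdot\nu,w\rangle_{\Gamma_N}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fib}}\label{app:fib}

We keep the notation of Section~\ref{sec:lower} and fix a compact interval $I\subset(\alpha-\frac\pi2,\frac\pi2)$. The first lemma replaces the sheared grid by scattered nodes, using the norming-set method~\cite[Chapter~3]{Wen}.

\begin{lemma}[Quadrature on scattered nodes]\label{lem:scattered}
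Let $\rho$ be small, and suppose that every point of $I\times[-1,1]$ is within $\rho$ of a finite set $\mathcal Y\subset I\times[-1,1]$. For every bounded $\phi$ supported in this rectangle, some $V\in\spn\{\psi_{\vartheta,b}:(\vartheta,b)\in\mathcal Y\}$ satisfies $\|U_\phi-V\|_{W^{2,\infty}(Q)}\lesssim\rho^{k-1}\|\phi\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Divide the rectangle into cells with sides between $A\rho$ and $2A\rho$, where $A$ is large in terms of $k$. Every point of a cell $T$ is within $3\rho$ of a node in $T$. By Markov's inequality, $\max_T|q|\le2\max_{\mathcal Y\cap T}|q|$ for polynomials $q$ of degree at most $k-2$. The Hahn--Banach theorem then gives weights on $\mathcal Y\cap T$ that reproduce $\int_T\phi q$ for these polynomials and have absolute sum at most $2|T|\|\phi\|_{L^\infty}$. Use them as the coefficients of $V$.

Fix $x\in Q$ with $|x|\le1/c_I$, and regard a derivative of $\psi_{\vartheta,b}(x)$ in $x$ of order at most two as a function of $(\vartheta,b)$. The cells meeting the curve $b=\omega_\vartheta\cdot x$ have total area $O(\rho)$, and the function is $O(\rho^{k-2})$ on them. On every other cell, it differs from its Taylor polynomial of degree $k-2$ by $O(\rho^{k-1})$. Summing over the cells gives the bound.
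\end{proof}

The second lemma adapts the tangency argument of Bambah and Chowla~\cite{BC} for lattice points near a circle.

\begin{lemma}[Fibonacci lines near a corner]\label{lem:fib}
Let $x_c\in\Omega$, and let $\rho\to0$ with $\rho\ge\delta^{1/3}$. For every interval $I'\subset I$ of length $\rho$ and every sufficiently small $|b|$, some neuron of~\eqref{eq:fib} is a positive multiple of $\psi_{\vartheta,b'}$ with $\vartheta\in I'$ and $|b'-b|\lesssim\delta^{3/2}\rho^{-1/2}$.
\end{lemma}

\begin{proof}
The parameter of $\psi_{\vartheta,b}$ has longitude $\vartheta$ plus a constant, and height
\[
Z_b(\vartheta):=g(b-c(\vartheta)),\qquad g(y):=\frac{y}{\sqrt{1+y^2}},\qquad c(\vartheta):=\omega_\vartheta\cdot x_c.
\]
We have $c>0$ on $I$ by~\eqref{eq:clip}, and $c''=-c$. Hence $Z_0''=c\,g'(c)-(c')^2g''(c)>0$ on $I$, and $Z_b''\simeq1$ there for all small $|b|$.

In the coordinates $(\vartheta,Z)$, with $\vartheta$ lifted to $\R$, the points~\eqref{eq:fib} are the points with $|Z|<1$ in a translate of the lattice
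\[
\mathcal L:=\big\{\big(2\pi(j\tfrac{\sqrt5-1}2+l),\,-2j/n\big):j,l\in\mathbb Z\big\}.
\]
Its covolume is $4\pi\delta^2$. Since $|j\frac{\sqrt5-1}2+l|\gtrsim1/|j|$ for $j\ne0$, its nonzero vectors have length $\gtrsim\delta$. By Minkowski's second theorem, its covering radius is $\lesssim\delta$.

Over the middle third of $I'$, the tangent directions to the graph of $Z_b$ fill a cone of opening $\gtrsim\rho$. This cone contains a primitive vector of $\mathcal L$ of length $q$, with $\delta\lesssim q\lesssim\delta/\rho$. Let it be tangent to the graph at $\vartheta_0$. The translated lattice consists of rows parallel to this vector, at mutual distance $4\pi\delta^2/q$. The graph leaves its tangent quadratically, so it meets a row at some $\vartheta_1$ with $|\vartheta_1-\vartheta_0|\lesssim\delta q^{-1/2}$. At that point, the slopes of the graph and the row differ by $O(\delta q^{-1/2})$.

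The row contains a lattice point within $q$ of the intersection. Its vertical distance from the graph is at most a constant times
\[
\delta q^{1/2}+q^2\lesssim\delta^{3/2}\rho^{-1/2}+\delta^2\rho^{-2}\lesssim\delta^{3/2}\rho^{-1/2}.
\]
Its angle lies in $I'$, because $\delta q^{-1/2}+q\lesssim\delta^{1/2}+\delta/\rho=o(\rho)$. Finally, $\partial_bZ_b\simeq1$ converts the error in height into the asserted error in the offset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}]
Set
\[
\rho:=\delta^{1/(3+4\beta)},\qquad\ell:=(\delta/\rho)^{3/2},\qquad t:=\rho^{k-1},
\]
so that $\delta/\ell=\rho^{-2\beta}=n^{\beta/(3+4\beta)}$. Fix $0<\lambda<1-\alpha/\pi$. Apply Lemma~\ref{lem:carleman} with $J=1$ and with $s$ so large that $\ell R\to0$.

Let $\mathcal Y$ consist of the pairs $(\vartheta,b)\in I\times[-1,1]$ for which $\psi_{\vartheta,\ell Rb}$ is a positive multiple of a Fibonacci neuron. Since $\delta^{3/2}\rho^{-1/2}=\ell\rho$, Lemma~\ref{lem:fib} shows that every point of the rectangle is within $O(\rho)$ of $\mathcal Y$. Lemma~\ref{lem:scattered} and~\eqref{eq:transfer} then give $v=V(\cdot/(\ell R))\in\Nn$ that satisfies~\eqref{eq:close} with $\eta=\rho^{(k-1)\lambda}$. By~\eqref{eq:rayleigh},
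\[
\Ctr\gtrsim\frac{\rho^{-2\beta}}{1+\rho^{2((k-1)\lambda-2\beta)}}.
\]
As $\lambda$ approaches $1-\alpha/\pi$, the number $(k-1)\lambda$ approaches $2\beta$, and the theorem follows.
\end{proof}

\end{document}
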